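\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\X}{\mathscr{X}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Nin}{N_{\rm in}}
\newcommand{\Nout}{N_{\rm out}}
\newcommand{\prox}{\operatorname{prox}}

\title{Optimal Stability Bounds for the Unfolded\\ Forward-Backward Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the neural network obtained by unrolling $m$ forward-backward iterations for a linear inverse problem with a Tikhonov term and a convex penalty. Chouzenoux, Della Valle, and Pesquet bounded its Lipschitz constant with respect to the initialization and the observed data, and asked for tighter bounds. We determine the best bound valid for all penalties. Under their diagonalization assumption, it is given by a convex program with one scalar variable per layer. This holds for arbitrary stepsizes in complex spaces, and under a sign or multiplicity condition in real spaces. Outside a degenerate case, the bound is the exact Lipschitz constant of the network for a generic convex penalty shared by all the layers. We also obtain sharp results without diagonalization. In particular, for ill-posed problems and constant parameters, the optimal constant is asymptotic to an explicit multiple of $\sqrt m$, whereas the earlier bounds can grow exponentially.
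\end{abstract}

\section{Introduction}

\paragraph{Inverse problems.}
In deblurring, tomography, and many related tasks, an unknown element $\overline x$ of a separable Hilbert space $\X$ must be recovered from
\[
y=T\overline x+w,
\]
where $T$ is a known bounded linear operator with values in a Hilbert space, and $w$ is a noise. Since $T$ seldom has a bounded inverse, one needs to know how much a reconstruction method can amplify an error on $y$.

\paragraph{Variational problem.}
A standard reconstruction is obtained by solving
\begin{equation}\label{e:var}
\underset{x\in\X}{\text{minimize}}\quad \frac12\|Tx-y\|^2+\frac\tau2\|Dx\|^2+\mu g(x).
\end{equation}
Here $D$ is bounded and linear, and $g=g_0+\overline\chi\|\cdot\|^2/2$, where $\overline\chi\ge0$ and $g_0$ is proper, lower semicontinuous, and convex.

\paragraph{Neural network.}
The forward-backward algorithm \cite{CW} for \eqref{e:var} becomes a neural network when it is stopped after $m$ iterations and its parameters are learned, as in \cite{GL}. We work with the model of Chouzenoux, Della Valle, and Pesquet \cite{CDP}: given $x_0$ and the bias $b_0=T^*y$,
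\begin{equation}\label{e:net}
x_n=\prox_{\lambda_n\mu_ng}\big(x_{n-1}-\lambda_n(T^*T+D_n^*D_n)x_{n-1}+\lambda_n\eta_1\cdots\eta_{n-1}b_0\big),\qquad 1\le n\le m.
\end{equation}
The stepsizes $\lambda_n$, the weights $\mu_n$, and the leakage factors $\eta_n$ are positive, and the $D_n$ are bounded linear operators. We seek the smallest Lipschitz constant of \eqref{e:net} which is valid for every $g_0$.

\paragraph{Related works and contributions.}
Combettes and Pesquet \cite{CP1,CP2} bounded the Lipschitz constant of a network with averaged activations in terms of the norms of partial products of its weights; see also \cite{PD}. This technique was used in \cite{Ber} to control the effect of the initialization of an unrolled method. The closest work to ours is \cite{CDP}, where perturbations of the bias are included. Its main result is a Lipschitz constant $\theta_m/2^{m-1}$ for \eqref{e:net}, valid for all firmly nonexpansive activations when $T^*T$ and the $D_n^*D_n$ have a common eigenbasis. Its authors point out that this constant is not optimal, and leave its improvement open.

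A second family of bounds combines the quadratic inequalities satisfied by the activations through nonnegative multipliers. This is the LipSDP method \cite{Faz}, whose matrix inequality can be processed layer by layer \cite{XS,CR}. Our upper bound follows this idea. With more than one quadratic constraint, however, the multiplier method (the S-procedure) is in general only sufficient \cite{PT}. It is known to be exact under sign conditions \cite{KK,SL}, and we reuse that mechanism for small stepsizes. For larger ones these conditions fail, and another argument is required.

Performance estimation \cite{THG,Ryu,BHG} computes exact worst cases by semidefinite programming and convex interpolation. There the dimension is unrestricted and the linear operators range over a class, while here the space and the operators are prescribed. Finally, two of our results have classical counterparts. A typical nonexpansive map has Lipschitz constant exactly one \cite{BD}, and the linear Landweber iteration with stepsize $\lambda\le\|T\|^{-2}$ amplifies data errors by at most $\sqrt{\lambda m}$ \cite[Chapter~6]{EHN}.

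This paper makes the following contributions.
\begin{enumerate}
\item We compute the optimal Lipschitz constants of the three networks analyzed in \cite{CDP} (Proposition~\ref{p:main}). The main point is that the multiplier method loses nothing, in the given space and for the given operators. The same approach gives a necessary and sufficient condition for averagedness (Proposition~\ref{p:av}).
\item We show that these constants are attained, on every nonempty open set of inputs, by a generic convex penalty (Proposition~\ref{p:gen}). Thus nothing can be gained from the fact that all the activations derive from one function $g$.
\item We extend the upper bound to operators with no common eigenbasis (Proposition~\ref{p:dil}). When the $D_n$ are multiples of the identity, the optimal constant depends on $T$ only through the endpoints of the spectrum of $T^*T$ (Corollary~\ref{c:dil}).
\item For constant parameters, we give closed-form bounds, a case of equality, and the exact growth with the depth for ill-posed problems (Proposition~\ref{p:stat}).
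\end{enumerate}

\paragraph{Outline.}
Section~\ref{s:not} fixes the notation. Section~\ref{s:arch} describes the networks and reduces their stability to a quadratic problem. Section~\ref{s:main} contains the stability results, which are illustrated in Section~\ref{s:num}. Section~\ref{s:conc} concludes.

\section{Notation}\label{s:not}

The space $\X$ is real or complex, and $\langle\cdot,\cdot\rangle$ always denotes the \emph{real part} of a scalar product. Convexity, subdifferentials, and orthogonality refer to this real structure. Empty products equal $1$. We write $A\preceq B$ when $B-A$ is positive semidefinite.

An operator $R\colon\X\to\X$ is firmly nonexpansive if
\[
(\forall(x,x')\in\X^2)\qquad\|Rx-Rx'\|^2\le\langle Rx-Rx',x-x'\rangle .
\]
It is $\alpha$-averaged, with $\alpha\in\,]0,1[$, if $R-(1-\alpha)\Id$ is $\alpha$-Lipschitz. For a proper lower semicontinuous convex function $f$ and $\gamma>0$, $\prox_{\gamma f}z$ is the minimizer of $\gamma f+\|\cdot-z\|^2/2$. The operator $\prox_{\gamma f}$ is firmly nonexpansive, and \cite{BC}
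\begin{equation}\label{e:prox}
x=\prox_{\gamma f}z\quad\Leftrightarrow\quad z-x\in\gamma\,\partial f(x).
\end{equation}

We denote by $\G$ the set of convex functions $\X\to\R$ that are bounded on bounded sets. These functions are continuous. With the topology of uniform convergence on bounded sets, $\G$ is completely metrizable. A property is \emph{generic} if it holds on a dense $G_\delta$ subset of $\G$.

\section{Network architecture}\label{s:arch}

\subsection{Inputs and outputs}

Set $\chi_n=\mu_n\overline\chi$, $\eta_{i,j}=\eta_i\cdots\eta_j$, $H_n=T^*T+D_n^*D_n$, and
\[
W_n=\frac{\Id-\lambda_nH_n}{1+\lambda_n\chi_n},\qquad
c_n=\frac{\lambda_n\eta_{1,n-1}}{1+\lambda_n\chi_n},\qquad
\gamma_n=\frac{\lambda_n\mu_n}{1+\lambda_n\chi_n}.
\]
To allow for various norms on the bias, we write $b_0=\Omega e$, where $\Omega\ne0$ is bounded, self-adjoint, and positive semidefinite, and we take $e\in\X$ as the input. Model \eqref{e:net} then reads
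\begin{equation}\label{e:layers}
x_n=R_n(W_nx_{n-1}+c_n\Omega e),\qquad1\le n\le m,
\end{equation}
with $R_n=\prox_{\gamma_ng_0}$.

Invertible diagonal operators $\Omega$ give the weighted norms of \cite[Remark~4.1]{CDP}. The choice $\Omega=|T|=(T^*T)^{1/2}$ gives the norm of the data. Indeed, the polar decomposition $T=P|T|$ yields $T^*y=|T|P^*y$ and $|T|e=T^*Pe$ with $\|P\|\le1$, so that $x_m$ has the same Lipschitz constant with respect to $e$ and to $y$.

Given a bounded linear pre-filter $F$, the three networks of \cite{CDP} are
\[
S\colon(x_0,e)\mapsto(x_m,\eta_{1,m}e),\qquad
\overline S\colon(x_0,e)\mapsto x_m,\qquad
\widehat S\colon e\mapsto\overline S(F\Omega e,e).
\]
The first one is called the virtual network. When dealing with $S$ or $\overline S$, we set $F=0$. We suppose throughout that $(W_1F+c_1\Id)\Omega\neq0$, which means that the first layer of $\widehat S$ does not ignore its input.

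Let $\Lambda_m$, $\overline\Lambda_m$, and $\widehat\Lambda_m$ be the suprema of the least Lipschitz constants of $S$, $\overline S$, and $\widehat S$ over all firmly nonexpansive $R_1,\dots,R_m$ in \eqref{e:layers}. We call them the \emph{optimal constants}, and write $\Lambda$ for any one of them.

\subsection{Feasible increments}

An increment is a vector $\bu=(d,u_0,\dots,u_m)$ of the space $\U$ in the following table, which also defines its squared input and output norms.
\[
\begin{array}{cccc}
\toprule
\text{network}&\U&\Nin(\bu)&\Nout(\bu)\\
\midrule
S&\X^{m+2}&\|u_0\|^2+\|d\|^2&\|u_m\|^2+\eta_{1,m}^2\|d\|^2\\
\overline S&\X^{m+2}&\|u_0\|^2+\|d\|^2&\|u_m\|^2\\
\widehat S&\{\bu\in\X^{m+2}\mid u_0=F\Omega d\}&\|d\|^2&\|u_m\|^2\\
\bottomrule
\end{array}
\]
For $n\in\{1,\dots,m\}$, set
\begin{equation}\label{e:fn}
w_n=W_nu_{n-1}+c_n\Omega d,\qquad f_n(\bu)=\langle u_n,w_n-u_n\rangle .
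\end{equation}
We say that $\bu$ is \emph{feasible} if $f_n(\bu)\ge0$ for every $n\in\{1,\dots,m\}$. In this case $\|u_n\|\le\|w_n\|$. Hence there is a constant $M$ such that every feasible increment satisfies
\begin{equation}\label{e:apriori}
\sum_{n=1}^m\|u_n\|^2\le M\Nin(\bu).
\end{equation}

\begin{lemma}\label{l:var}
We have $\Lambda^2=\sup\{\Nout(\bu)/\Nin(\bu)\mid\bu\text{ feasible},\ \Nin(\bu)>0\}$. In addition, $\Lambda$ is a norm-continuous function of $(W_1,\dots,W_m,\Omega)$.
\end{lemma}

\begin{proof}
By firm nonexpansiveness, the difference of two trajectories of \eqref{e:layers} is feasible. Conversely, let $\bu$ be feasible. Set $R_n=0$ if $u_n=0$, and $R_n=\langle u_n,\cdot\rangle u_n/\langle u_n,w_n\rangle$ otherwise. The latter is the orthogonal projection onto $\R u_n$ multiplied by $\|u_n\|^2/\langle u_n,w_n\rangle\in\,]0,1]$, so it is firmly nonexpansive. Since $R_nw_n=u_n$ and $R_n0=0$, $\bu$ is a difference of two trajectories. This proves the formula.

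It also shows that $\Lambda$ is a supremum of norms of $\R$-linear networks with $\|R_n\|\le1$. These norms are Lipschitz functions of $(W_1,\dots,W_m,\Omega)$ on bounded sets, uniformly in $(R_n)_n$, whence the continuity.
\end{proof}

\section{Optimal stability and $\alpha$-averagedness}\label{s:main}

The assumptions are stated in Section~\ref{s:ass}, and the optimal constants are computed in Section~\ref{s:opt}. Section~\ref{s:av} treats averagedness. Section~\ref{s:gen} returns to the original model, in which the layers share one penalty. The last two subsections dispense with diagonalization.

\subsection{Assumptions}\label{s:ass}

\begin{assumption}\label{a:diag}
The operators $(W_n)_{1\le n\le m}$, $\Omega$, and $F$ are diagonal in a Hilbert basis $(v_p)_p$ of $\X$, with respective eigenvalues $\beta_p^{(n)}$, $\sqrt{\varpi_p}$, and $\phi_p$.
\end{assumption}

This covers the setting of \cite{CDP}, and periodic convolutions in particular. The $\beta_p^{(n)}$ are real, while the $\phi_p$ may be complex if $\X$ is. The space $\X$ is the orthogonal sum of the joint eigenspaces of these operators. The next assumption is used only for lower bounds.

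\begin{assumption}\label{a:mult}
If the joint eigenspace containing $v_p$ has real dimension one, then $\phi_p\ge0$ and $\beta_p^{(n)}\ge0$ for every $n$.
\end{assumption}

It holds in each of the following situations:
\begin{itemize}
\item $\X$ is complex, as in the Fourier examples of \cite[Section~4.1]{CDP}. The stepsizes are then arbitrary.
\item $\X$ is real, $F\succeq0$, and $\lambda_n\|H_n\|\le1$ for every $n$.
\item $\X$ consists of real periodic signals or images, $W_n$, $\Omega$, and $F$ are self-adjoint filters, and the sign conditions hold at the frequencies that are equal to their opposite (at most four for an image).
\end{itemize}

We now define the quantities appearing in our result. For $t\in[0,+\infty[^m$ and each $p$, start from $(A_{m,p},B_{m,p},C_{m,p})=(1,0,0)$ and compute, for $n=m,\dots,1$,
\begin{equation}\label{e:rec}
\begin{aligned}
\Delta_{n,p}&=2t_n-A_{n,p},&
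A_{n-1,p}&=\frac{(t_n\beta_p^{(n)})^2}{\Delta_{n,p}},\\
B_{n-1,p}&=\frac{t_n\beta_p^{(n)}(t_nc_n+B_{n,p})}{\Delta_{n,p}},\qquad&
C_{n-1,p}&=C_{n,p}+\frac{(t_nc_n+B_{n,p})^2}{\Delta_{n,p}}.
\end{aligned}
\end{equation}
Let $\mathcal T$ be the set of $t$ for which all the $\Delta_{n,p}$ are positive. For $t\in\mathcal T$ and $\eta\ge0$, set
\begin{align*}
\nu_p(t,\eta)&=\frac12\Big(A_{0,p}+\varpi_pC_{0,p}+\eta^2+\sqrt{(A_{0,p}-\varpi_pC_{0,p}-\eta^2)^2+4\varpi_pB_{0,p}^2}\Big),\\
\widehat\nu_p(t)&=\varpi_p\big(A_{0,p}|\phi_p|^2+2B_{0,p}\operatorname{Re}\phi_p+C_{0,p}\big).
\end{align*}
Finally, define three nonnegative numbers by
\begin{equation}\label{e:Theta}
\Theta_m^2=\inf_{t\in\mathcal T}\sup_p\nu_p(t,\eta_{1,m}),\qquad
\overline\Theta_m^2=\inf_{t\in\mathcal T}\sup_p\nu_p(t,0),\qquad
\widehat\Theta_m^2=\inf_{t\in\mathcal T}\sup_p\widehat\nu_p(t).
\end{equation}
We write $\Theta$ for the one that corresponds to $\Lambda$.

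\subsection{Optimal constants for the three networks}\label{s:opt}

We begin with the known bounds. For $1\le i\le n\le m$, let
\[
\beta_{i,n,p}=\prod_{j=i}^n\beta_p^{(j)},\qquad
\widetilde\beta_{i,n,p}=\sum_{j=i}^n\frac{\lambda_j\eta_{i,j-1}}{1+\lambda_j\chi_j}\beta_{j+1,n,p},\qquad
a_{i,n}=\sup_p\left\|\begin{pmatrix}\beta_{i,n,p}&\sqrt{\varpi_p}\,\widetilde\beta_{i,n,p}\\0&\eta_{i,n}\end{pmatrix}\right\|^2,
\]
and consider the recursion
\begin{equation}\label{e:old}
\theta_0=1,\qquad\theta_n=\sum_{i=1}^n\theta_{i-1}\sqrt{a_{i,n}}.
\end{equation}
Let $\overline\theta_m$ be the value of $\theta_m$ when $\eta_m$ is replaced by $0$. Let $\widehat\theta_m$ be its value when, in addition, each $a_{1,n}$ is replaced by $\sup_p\varpi_p|\beta_{1,n,p}\phi_p+\widetilde\beta_{1,n,p}|^2+\eta_{1,n}^2$.

\begin{proposition}[{\cite[Propositions 4.2, 4.5, 4.6 and Remark 4.1]{CDP}}]\label{p:old}
Let $m\ge2$. Under Assumption~\ref{a:diag},
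$\Lambda_m\le\theta_m/2^{m-1}$, $\overline\Lambda_m\le\overline\theta_m/2^{m-1}$, and $\widehat\Lambda_m\le\widehat\theta_m/2^{m-1}$.
\end{proposition}

This is stated in \cite{CDP} for $\inf_p\varpi_p>0$, and the general case follows by continuity.

We need two lemmas. The first one merges two increments into one, without enlarging the space. It rests on the fact that each $u_n$ interacts only with $d$ and with its two neighbors.

\begin{lemma}\label{l:merge}
Suppose that Assumptions~\ref{a:diag} and~\ref{a:mult} hold. For all $\bu,\bu'\in\U$, there exists $\bu''\in\U$ such that
\begin{gather*}
\|d''\|^2=\|d\|^2+\|d'\|^2,\qquad\|u_n''\|^2=\|u_n\|^2+\|u_n'\|^2\quad(0\le n\le m),\\
f_n(\bu'')\ge f_n(\bu)+f_n(\bu')\quad(1\le n\le m).
\end{gather*}
\end{lemma}

\begin{proof}
All these quantities are sums over the joint eigenspaces. It is enough to construct $\bu''$ on each of them, since the norm identities ensure square summability. We may thus suppose that $W_n=\beta^{(n)}\Id$, $\Omega=\sqrt\varpi\,\Id$, and $F=\phi\,\Id$. Set $\bar d=(d,d')$ and $\bar u_n=(u_n,u_n')$ in $\X^2$. Then
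\begin{equation}\label{e:sum}
f_n(\bu)+f_n(\bu')=\beta^{(n)}\langle\bar u_n,\bar u_{n-1}\rangle+c_n\sqrt\varpi\langle\bar u_n,\bar d\rangle-\|\bar u_n\|^2 .
\end{equation}
Let $v\in\X$ be a unit vector.

\emph{Real dimension one.} Take $d''=\|\bar d\|v$ and $u_n''=\|\bar u_n\|v$. Since $\beta^{(n)}\ge0$, the inequalities follow from \eqref{e:sum} and the Cauchy--Schwarz inequality. For the network $\widehat S$, we have $u_0''=\phi\sqrt\varpi d''$ because $\phi\ge0$.

\emph{Real dimension at least two.} Let $v'$ be a unit vector orthogonal to $v$, with $v'=\imath v$ in the complex case. Choose a unit vector $z\in\X^2$ such that $\bar d=\|\bar d\|z$, and write $\bar u_n=\xi_nz+r_n$ with $\xi_n\in\R$ and $\langle r_n,z\rangle=0$. Choose successively $\sigma_0,\dots,\sigma_m$ in $\{-1,1\}$ so that $\sigma_0\operatorname{Im}\phi\ge0$ and $\sigma_n\sigma_{n-1}\beta^{(n)}\ge0$. Set
\[
d''=\|\bar d\|v,\qquad u_n''=\xi_nv+\sigma_n\|r_n\|v'.
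\]
The norm identities hold, $\langle u_n'',d''\rangle=\langle\bar u_n,\bar d\rangle$, and
\[
\beta^{(n)}\langle u_n'',u_{n-1}''\rangle=\beta^{(n)}\xi_n\xi_{n-1}+|\beta^{(n)}|\,\|r_n\|\,\|r_{n-1}\|\ge\beta^{(n)}\langle\bar u_n,\bar u_{n-1}\rangle .
\]
The inequalities follow from \eqref{e:sum}. For $\widehat S$, the relation $\bar u_0=\phi\sqrt\varpi\bar d$ gives $\xi_0=\sqrt\varpi\|\bar d\|\operatorname{Re}\phi$ and $\sigma_0\|r_0\|=\sqrt\varpi\|\bar d\|\operatorname{Im}\phi$. Thus $u_0''=\phi\sqrt\varpi d''$, and $\bu''\in\U$.
\end{proof}

The second lemma is the usual separation step of the S-procedure \cite{PT}.

\begin{lemma}\label{l:sep}
Let $f_0$ be a real quadratic form on $\U$ which is nonpositive on feasible increments. Suppose that, for all $\bu,\bu'\in\U$, some $\bu''\in\U$ satisfies $f_n(\bu'')\ge f_n(\bu)+f_n(\bu')$ for $0\le n\le m$. Then there exists $t\in[0,+\infty[^m$ such that $f_0+2\sum_{n=1}^mt_nf_n\le0$ on $\U$.
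\end{lemma}

\begin{proof}
Consider the set of $(\omega_n)_{0\le n\le m}\in\R^{m+1}$ such that, for some $\bu\in\U$, $\omega_n\le f_n(\bu)$ for all $n$. It is stable under sums and positive multiples, hence convex, and it does not meet $]0,+\infty[^{m+1}$. Separating these two cones yields nonnegative numbers $\pi_0,\dots,\pi_m$, not all zero, such that $\sum_{n=0}^m\pi_nf_n\le0$ on $\U$.

Suppose that $\pi_0=0$, and take $k\ge1$ with $\pi_k>0$. Set $u_0=F\Omega d$, $u_k=w_k/2$, and $u_n=0$ for the other indices. Then $\sum_n\pi_nf_n(\bu)=\pi_k\|w_k\|^2/4$. Here $w_k=(W_1F+c_1\Id)\Omega d$ if $k=1$, and $w_k=c_k\Omega d$ otherwise. In both cases $w_k\ne0$ for some $d$, a contradiction. We can therefore set $t_n=\pi_n/(2\pi_0)$.
\end{proof}

We can now state the main result.

\begin{proposition}\label{p:main}
Suppose that Assumption~\ref{a:diag} holds.
\begin{enumerate}
\item The three problems in \eqref{e:Theta} are convex. For all firmly nonexpansive activations, $\Theta_m$, $\overline\Theta_m$, and $\widehat\Theta_m$ are Lipschitz constants of $S$, $\overline S$, and $\widehat S$, respectively.
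\item Under Assumption~\ref{a:mult}, these constants are optimal:
\[
\Lambda_m=\Theta_m,\qquad\overline\Lambda_m=\overline\Theta_m,\qquad\widehat\Lambda_m=\widehat\Theta_m .
\]
\item With or without Assumption~\ref{a:mult}, if $m\ge2$, then
\[
\Theta_m\le\theta_m/2^{m-1},\qquad\overline\Theta_m\le\overline\theta_m/2^{m-1},\qquad\widehat\Theta_m\le\widehat\theta_m/2^{m-1}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For scalars $\zeta$ and $\xi=(\xi_0,\dots,\xi_m)$, define
\begin{equation}\label{e:q}
q_p(t;\zeta,\xi)=|\xi_m|^2+2\sum_{n=1}^mt_n\langle\xi_n,\beta_p^{(n)}\xi_{n-1}+c_n\zeta-\xi_n\rangle .
\end{equation}
If $d_p$ and $u_{n,p}$ are the coordinates of $d$ and $u_n$ in the basis $(v_p)_p$, then
\begin{equation}\label{e:parseval}
\|u_m\|^2+2\sum_{n=1}^mt_nf_n(\bu)=\sum_pq_p\big(t;\sqrt{\varpi_p}\,d_p,(u_{n,p})_{0\le n\le m}\big).
\end{equation}

\emph{Elimination of the layers.}
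Let $V_{n,p}(\xi_n,\zeta)=A_{n,p}|\xi_n|^2+2B_{n,p}\langle\xi_n,\zeta\rangle+C_{n,p}|\zeta|^2$. As long as the pivots in \eqref{e:rec} are positive, completing the square gives
\begin{equation}\label{e:square}
V_{n,p}(\xi_n,\zeta)+2t_n\langle\xi_n,\beta_p^{(n)}\xi_{n-1}+c_n\zeta-\xi_n\rangle=V_{n-1,p}(\xi_{n-1},\zeta)-\Delta_{n,p}|\xi_n-\xi_n^\star|^2,
\end{equation}
where $\xi_n^\star=\big(t_n\beta_p^{(n)}\xi_{n-1}+(t_nc_n+B_{n,p})\zeta\big)/\Delta_{n,p}$. By summing over $n$, and choosing successively $\xi_n=\xi_n^\star$, we get
\begin{equation}\label{e:max}
(\forall t\in\mathcal T)\qquad\max_{\xi_1,\dots,\xi_m}q_p(t;\zeta,\xi)=V_{0,p}(\xi_0,\zeta).
\end{equation}

We claim that $t\in\mathcal T$ if and only if, for every $p$, the restriction of $q_p(t;\cdot)$ to $\zeta=\xi_0=0$ is negative definite. If $t\in\mathcal T$, this restriction is $-\sum_n\Delta_{n,p}|\xi_n-\xi_n^\star|^2$, which vanishes only at $\xi=0$. Conversely, suppose that it is negative definite and that $\Delta_{n,p}>0$ for $n>k$. Take $\zeta=\xi_0=\dots=\xi_{k-1}=0$, $\xi_k=1$, and $\xi_n=\xi_n^\star$ for $n>k$. By \eqref{e:square}, $q_p=A_{k,p}-2t_k=-\Delta_{k,p}$, so $\Delta_{k,p}>0$. The claim follows by backward induction.

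Note also that $\nu_p(t,\eta)$ is the largest eigenvalue of the form below, so that
\begin{equation}\label{e:nu}
\nu_p(t,\eta)=\max_{|\xi_0|^2+|\zeta|^2=1}\big(V_{0,p}(\xi_0,\sqrt{\varpi_p}\zeta)+\eta^2|\zeta|^2\big),\qquad
\widehat\nu_p(t)|\zeta|^2=V_{0,p}(\phi_p\sqrt{\varpi_p}\zeta,\sqrt{\varpi_p}\zeta).
\end{equation}

\emph{Proof of (i).}
Since $q_p$ is affine in $t$, the claim shows that $\mathcal T$ is convex, and \eqref{e:max}--\eqref{e:nu} show that the objectives are convex. Let $J(t)$ be the supremum over $p$ in the relevant problem of \eqref{e:Theta}. If $t\in\mathcal T$ and $\bu$ is feasible, \eqref{e:parseval} and \eqref{e:max} give
\[
\|u_m\|^2\le\sum_pV_{0,p}(u_{0,p},\sqrt{\varpi_p}\,d_p).
\]
By \eqref{e:nu}, $\Nout(\bu)\le J(t)\Nin(\bu)$. Lemma~\ref{l:var} then yields $\Lambda\le\Theta$.

\emph{Proof of (ii).}
Let $\ell>\Lambda^2$. By Lemma~\ref{l:var} and \eqref{e:apriori}, for small $\epsilon>0$ the form
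\[
f_0(\bu)=\Nout(\bu)-\ell\Nin(\bu)+\epsilon\sum_{n=1}^m\|u_n\|^2
\]
is nonpositive on feasible increments. It is a linear combination of $\|d\|^2$ and the $\|u_n\|^2$, so the increment of Lemma~\ref{l:merge} satisfies $f_0(\bu'')=f_0(\bu)+f_0(\bu')$. Lemma~\ref{l:sep} provides $t$ such that $f_0+2\sum_nt_nf_n\le0$ on $\U$.

Apply this inequality to $d=\zeta v_p$ and $u_n=\xi_nv_p$. For $\zeta=\xi_0=0$, it reads $q_p\le-\epsilon\sum_n|\xi_n|^2$. Hence $t\in\mathcal T$ by the claim. For general inputs, drop the term in $\epsilon$ and maximize over $\xi_1,\dots,\xi_m$. By \eqref{e:max} and \eqref{e:nu}, this gives $J(t)\le\ell$. Thus $\Theta^2\le\ell$, and $\Theta\le\Lambda$.

\emph{Proof of (iii).}
Replace $\X$ by $\X^2$, each operator acting componentwise. The numbers in \eqref{e:Theta} and \eqref{e:old} are unchanged, and Assumption~\ref{a:mult} now holds. We conclude by (ii) and Proposition~\ref{p:old}.
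\end{proof}

\begin{remark}
Evaluating an objective in \eqref{e:Theta} takes $O(m)$ operations per index $p$. The minimization involves $m$ variables, whatever the dimension of $\X$. It need not be carried out exactly, since every $t\in\mathcal T$ gives a valid bound.
\end{remark}

\begin{remark}\label{r:exp}
The gap in (iii) can be exponential. Suppose that $\eta_n\equiv1$ and that, for some $p$ and $c>0$, we have $\phi_p\ge0$, $\beta_p^{(n)}\ge0$, and $c_n\sqrt{\varpi_p}\ge c$ for all $n$. Then $\sqrt{\varpi_p}\,\widetilde\beta_{i,n,p}\ge c$. In each version of \eqref{e:old}, the coefficients $\sqrt{a_{i,n}}$ are therefore at least $\sqrt{1+c^2}$ for $n<m$, and at least $c$ for $n=m$. It follows that $\theta_0+\dots+\theta_{m-1}\ge(1+\sqrt{1+c^2})^{m-1}$, so the three bounds of Proposition~\ref{p:old} are at least
\begin{equation}\label{e:exp}
c\,\Big(\frac{1+\sqrt{1+c^2}}2\Big)^{m-1}.
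\end{equation}
On the other hand, if $\|W_n\|\le1$ for all $n$, the inequalities $\|u_n\|\le\|w_n\|$ already give $\Lambda\le2+\|\Omega\|\sum_nc_n$.
\end{remark}

\begin{remark}\label{r:real}
Assumption~\ref{a:mult} cannot be removed from (ii). Take $\X=\R$, $T=1$, $D_n=0$, $\lambda_n=2$, $\eta_n=1$, $\overline\chi=0$, $\Omega=1/2$, and $F=0$, so that $w_n=d-u_{n-1}$. For $d=1$ and $u_0=0$, feasibility forces $u_n\in[0,1]$, whence $\widehat\Lambda_3\le1$. In $\mathbb C$, the choice $(u_1,u_2,u_3)=\big((1-\imath)/2,\,\imath/2,\,1-\imath/2\big)$ is feasible, whence $\widehat\Theta_3^2\ge5/4$.
\end{remark}

\subsection{Averagedness of the virtual network}\label{s:av}

A sufficient condition for $S$ to be averaged is given in \cite[Proposition~4.3]{CDP}. A variant of Lemma~\ref{l:merge} leads to a characterization.

\begin{proposition}\label{p:av}
Let $\alpha\in\,]0,1[$. Suppose that Assumption~\ref{a:diag} holds, that every joint eigenspace has real dimension at least two, and that all the $\beta_p^{(n)}$ are nonnegative. Then $S$ is $\alpha$-averaged for all firmly nonexpansive activations if and only if there exists $t\in[0,+\infty[^m$ such that, for every $p$ and $(\zeta,\xi)\in\R^{m+2}$,
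\begin{equation}\label{e:av}
q_p(t;\sqrt{\varpi_p}\zeta,\xi)-2(1-\alpha)\xi_0\xi_m\le(2\alpha-1)\xi_0^2+(1-\eta_{1,m})(2\alpha-1+\eta_{1,m})\zeta^2 .
\end{equation}
\end{proposition}

\begin{proof}
By the proof of Lemma~\ref{l:var}, the first property means that
\[
f_0(\bu)=\|u_m-(1-\alpha)u_0\|^2+(\eta_{1,m}-1+\alpha)^2\|d\|^2-\alpha^2(\|u_0\|^2+\|d\|^2)
\]
is nonpositive on feasible increments. By \eqref{e:parseval}, after splitting real and imaginary parts, \eqref{e:av} means that $f_0+2\sum_nt_nf_n\le0$ on $\U$. It is therefore sufficient.

For necessity, we check the hypothesis of Lemma~\ref{l:sep} on each joint eigenspace, with the notation of the proof of Lemma~\ref{l:merge}. This time, choose the unit vector $z$ so that $\bar u_0=\|\bar u_0\|z$, and define
\[
\Phi\colon\X^2\to\X\colon x\mapsto\langle x,z\rangle v+\|x-\langle x,z\rangle z\|v'.
\]
This map preserves norms and scalar products with $\bar u_0$. By the Cauchy--Schwarz inequality, it decreases no scalar product. With $d''=\Phi(\bar d)$ and $u_n''=\Phi(\bar u_n)$, we get $f_0(\bu'')=f_0(\bu)+f_0(\bu')$ and, by \eqref{e:sum}, $f_n(\bu'')\ge f_n(\bu)+f_n(\bu')$ for $n\ge1$.
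\end{proof}

\subsection{Link with the original network}\label{s:gen}

The optimal constants allow unrelated activations in different layers, whereas \eqref{e:net} uses a single function. We show that this makes no difference. No diagonalization is assumed here. The following lemma, proved in Appendix~\ref{app}, lets us modify a penalty near finitely many points.

\begin{lemma}\label{l:local}
The following hold.
\begin{enumerate}
\item For $\gamma>0$, the map $(f,z)\mapsto\prox_{\gamma f}z$ is continuous on $\G\times\X$.
\item Let $\mathcal N\subset\G$ be open and let $f\in\mathcal N$ be strictly convex. Let $x_1,\dots,x_k$ be pairwise distinct, and let $s_j\in\partial f(x_j)$. There exists $r>0$ such that, for all convex $r$-Lipschitz functions $\psi_1,\dots,\psi_k$ on $\X$ vanishing at $0$, some $\widetilde f\in\mathcal N$ satisfies
\[
\partial\widetilde f(x_j+h)=s_j+\partial\psi_j(h)\qquad(1\le j\le k,\ \|h\|<r).
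\]
\end{enumerate}
\end{lemma}

\begin{proposition}\label{p:gen}
Suppose that none of $H_2,\dots,H_m$ is a multiple of the identity. Then, for a generic $g_0\in\G$, the networks $S$, $\overline S$, and $\widehat S$ with activations $R_n=\prox_{\gamma_ng_0}$ have least Lipschitz constants $\Lambda_m$, $\overline\Lambda_m$, and $\widehat\Lambda_m$ on every nonempty open set of inputs.
\end{proposition}

\begin{proof}
Fix one of the networks and one input, which determines $(x_0,e)$. For a penalty $f\in\G$ in place of $g_0$, let $(x_n)_n$ be the trajectory, and set
\[
z_n=W_nx_{n-1}+c_n\Omega e,\qquad s_n=(z_n-x_n)/\gamma_n\in\partial f(x_n).
\]
By Lemma~\ref{l:local}(i), the trajectory depends continuously on $f$. Strictly convex functions are dense in $\G$, as is seen by adding $\epsilon\|\cdot\|^2$.

\emph{Separating the iterates.}
Let $\G_k$ be the open set of penalties for which $x_1,\dots,x_k$ are pairwise distinct. We show by induction that it is dense, starting from $\G_1=\G$. Suppose that $\G_k$ is dense, with $k<m$. Let $\mathcal N$ be a nonempty open set, and take a strictly convex $f\in\mathcal N\cap\G_k$.

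For small $h\in\X$, apply Lemma~\ref{l:local}(ii) with $\psi_j=0$ for $j<k$ and $\psi_k=-\langle h,\cdot\rangle/\gamma_k$. By \eqref{e:prox}, the first $k$ iterates for $\widetilde f$ are $x_1,\dots,x_{k-1},x_k+h$. They are distinct, and $\partial\widetilde f$ is a singleton at each of them. By \eqref{e:prox} again, the next iterate equals one of them only if
\begin{align*}
z_{k+1}+W_{k+1}h&=x_j+\gamma_{k+1}s_j\quad\text{for some }j<k,\\
\text{or}\qquad z_{k+1}+W_{k+1}h&=x_k+\gamma_{k+1}s_k+(1-\gamma_{k+1}/\gamma_k)h .
\end{align*}
Since $W_{k+1}$ is not a multiple of the identity, the solutions $h$ of each equation lie in a proper closed affine subspace. Some arbitrarily small $h$ avoids these finitely many subspaces, and then $\widetilde f\in\mathcal N\cap\G_{k+1}$.

\emph{Realizing an increment.}
Let $\bu$ be feasible, let $\mathcal N$ be a nonempty open set, and take a strictly convex $f\in\mathcal N\cap\G_m$. Set $h_n=(w_n-u_n)/\gamma_n$, so that $\langle h_n,u_n\rangle\ge0$. For small $\epsilon>0$, apply Lemma~\ref{l:local}(ii) with $\psi_n=\epsilon\max\{0,\langle h_n,\cdot\rangle\}$. We obtain $\widetilde f\in\mathcal N$ such that
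\[
s_n\in\partial\widetilde f(x_n),\qquad s_n+\epsilon h_n\in\partial\widetilde f(x_n+\epsilon u_n).
\]
Hence $\prox_{\gamma_n\widetilde f}z_n=x_n$ and $\prox_{\gamma_n\widetilde f}(z_n+\epsilon w_n)=x_n+\epsilon u_n$. By induction on $n$, the trajectories for $\widetilde f$ issued from $(x_0,e)$ and $(x_0+\epsilon u_0,e+\epsilon d)$ differ by exactly $\epsilon\bu$.

\emph{Conclusion.}
Let $\mathcal B$ be an open ball of inputs and let $\ell<\Lambda$. The set of penalties for which the network has a difference quotient larger than $\ell$ in $\mathcal B$ is open, by continuity. It is dense by Lemma~\ref{l:var} and the previous step, applied at the center of $\mathcal B$. Intersect these sets over a countable base of balls, the rational numbers $\ell<\Lambda$, and the three networks. Baire's theorem gives the result.
\end{proof}

\subsection{Operators without a common eigenbasis}

The upper bound remains valid when the eigenprojections are replaced by positive operators, which need not commute. The proof uses the elementary form of Naimark's dilation \cite{Pau}.

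\begin{proposition}\label{p:dil}
Let $F=0$. Suppose that there are self-adjoint operators $E_1,\dots,E_K\succeq0$, real numbers $\beta_p^{(n)}$, and numbers $\varpi_p\ge0$ such that
\[
\sum_{p=1}^KE_p=\Id,\qquad W_n=\sum_{p=1}^K\beta_p^{(n)}E_p\quad(1\le n\le m),\qquad\Omega^2=\sum_{p=1}^K\varpi_pE_p .
\]
Then $\Lambda\le\Theta$ for the three networks, where \eqref{e:Theta} is computed with $p\in\{1,\dots,K\}$.
\end{proposition}

\begin{proof}
The map $Q\colon x\mapsto(E_p^{1/2}x)_p$ is an isometry from $\X$ to $\X^K$. On $\X^K$, set $W_n'=\bigoplus_p\beta_p^{(n)}\Id$ and $\Omega'=\bigoplus_p\sqrt{\varpi_p}\,\Id$. Then $Q^*W_n'Q=W_n$ and $(\Omega'Q)^*\Omega'Q=\Omega^2$. The polar decomposition $\Omega'Q=P\Omega$ gives $Q^*\Omega'P=\Omega$, with $\|P\|\le1$.

Consequently, if $\bu$ is feasible, then $(Pd,Qu_0,\dots,Qu_m)$ is feasible for $(W_n')_n$ and $\Omega'$, with the same values of the $f_n$. Proposition~\ref{p:main}(i) gives $\Nout\le\Theta^2\Nin$ with $\|Pd\|$ in place of $\|d\|$. Since $\|Pd\|\le\|d\|$, and since $\Theta_m\ge\eta_{1,m}$ in the case of $S$, this implies $\Nout(\bu)\le\Theta^2\Nin(\bu)$.
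\end{proof}

\begin{corollary}\label{c:dil}
Let $F=0$, $\Omega=|T|$, and $D_n=\sqrt{\tau_n}D$ with $\tau_n\ge0$. To a point $(\sigma,\delta)\in[0,+\infty[^2$, associate the data
\[
\varpi=\sigma,\qquad\beta^{(n)}=\frac{1-\lambda_n(\sigma+\tau_n\delta)}{1+\lambda_n\chi_n}.
\]
\begin{enumerate}
\item Let $L_1,L_2>0$ be such that $T^*T/L_1+D^*D/L_2\preceq\Id$. Then $\Lambda\le\Theta$, where $\Theta$ is computed from the three points $(L_1,0)$, $(0,L_2)$, $(0,0)$. No smaller bound holds for all such pairs $(T,D)$.
\item Let $D=\Id$, and let $L_0<L$ be the minimum and the maximum of the spectrum of $T^*T$. Then $\Lambda\le\Theta$, where $\Theta$ is computed from the two points $(L_0,1)$, $(L,1)$. Equality holds if $\X$ is complex, or if $\lambda_n(L+\tau_n)\le1$ for every $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Use $E_1=T^*T/L_1$, $E_2=D^*D/L_2$, and $E_3=\Id-E_1-E_2$. By Proposition~\ref{p:main}(ii), equality holds on $\mathbb C^3$ when $T^*T=\operatorname{diag}(L_1,0,0)$ and $D^*D=\operatorname{diag}(0,L_2,0)$.

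(ii) For the inequality, use $E_1=(L\,\Id-T^*T)/(L-L_0)$ and $E_2=\Id-E_1$. If $L_0$ and $L$ are eigenvalues, restrict the increments to the span of two associated eigenvectors. Assumption~\ref{a:mult} holds there, so $\Lambda\ge\Theta$. In general, replace $T^*T$ by $\psi(T^*T)$, where $\psi$ equals $L_0$ on $[L_0,L_0+\epsilon]$, equals $L$ on $[L-\epsilon,L]$, and is the identity in between. Both endpoints become eigenvalues. Let $\epsilon\to0$ and use the continuity in Lemma~\ref{l:var}.
\end{proof}

\subsection{Stationary case}\label{s:stat}

Let $T\ne0$ and $D$ be arbitrary bounded operators. We now take $D_n=D$, $\lambda_n=\lambda$, $\eta_n=1$, $\overline\chi=0$, $F=0$, and $\Omega=|T|$. Thus $\widehat\Lambda_m$ is the worst amplification of an error on $y$ by $m$ forward-backward iterations. Set $H=T^*T+D^*D$, and let $\kappa\in\,]0,1]$ be the least number such that $T^*T\preceq\kappa H$. Define
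\begin{equation}\label{e:rho}
\rho_0=0,\qquad\rho_n=\frac12\Big(\rho_{n-1}+\sqrt{\rho_{n-1}^2+1}\Big).
\end{equation}
Then $\rho_n(\rho_n-\rho_{n-1})=1/4$, so that $\rho_n^2-\rho_{n-1}^2=1/2-1/(16\rho_n^2)\in[1/4,1/2]$. Hence $\rho_n^2\le n/2$ and $\rho_n^2\sim n/2$.

\begin{proposition}\label{p:stat}
In the above setting, the following hold.
\begin{enumerate}
\item If $\lambda\|H\|\le1$, then
\[
\widehat\Lambda_m^2\le\lambda\kappa(1+\rho_{m-1}^2)\le\lambda\kappa\,\frac{m+1}2 .
\]
The first inequality is an equality if $D=0$, $\lambda=\|T\|^{-2}$, and $T^*T$ has no bounded inverse.
\item If $\lambda\|H\|\le2$, then
$\widehat\Lambda_m\le\overline\Lambda_m\le\Lambda_m\le\sqrt{\lambda\kappa m/2}+\lambda\|T\|+2$.
\item If $\lambda\|H\|\le2$ and $H$ has no bounded inverse, then each of the three optimal constants is asymptotic to $\sqrt{\lambda\kappa m/2}$ as $m\to+\infty$.
\end{enumerate}
\end{proposition}

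\begin{proof}
Write $W=\Id-\lambda H$ and $\|x\|_H^2=\langle x,Hx\rangle$, so that $\|\Omega x\|\le\sqrt\kappa\|x\|_H$.

(i) Let $\bu$ be feasible, with $u_0=0$ and $\lambda\kappa\|d\|^2=1$. Set $r_n=\|W^{1/2}u_n\|$ and $s_n=\sqrt\lambda\|u_n\|_H$. Feasibility gives
\begin{equation}\label{e:rs}
\|u_n\|^2=r_n^2+s_n^2\le r_nr_{n-1}+s_n .
\end{equation}
Thus $r_n(r_n-r_{n-1})\le s_n-s_n^2\le1/4$, and $r_n\le\rho_n$ by induction. The Cauchy--Schwarz inequality applied to \eqref{e:rs} then gives $\|u_m\|^2\le1+r_{m-1}^2\le1+\rho_{m-1}^2$.

In the equality case, $\kappa=1$. By Corollary~\ref{c:dil}(ii) with $\tau_n=0$, it suffices to consider $\X=\R^2$ and $T=\operatorname{diag}(0,\lambda^{-1/2})$. Take $d=(0,\lambda^{-1/2})$, $u_0=0$, $u_n=(\rho_n,1/2)$ for $1\le n<m$, and $u_m=(\rho_{m-1},1)$. Then $w_n=(\rho_{n-1},1)$ and $f_n(\bu)=0$ for every $n$, while $\|u_m\|^2/\|d\|^2=\lambda(1+\rho_{m-1}^2)$.

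(ii) The first two inequalities follow from the definitions. Let $\bu$ be feasible. Set $\bar u=(u_n+u_{n-1})/2$, $h=u_n-u_{n-1}$, and $b=\lambda\Omega d/2$. Expanding \eqref{e:fn}, we obtain
\[
2f_n(\bu)=\|u_{n-1}-b\|^2-\|u_n-b\|^2-\Big(\|h\|^2-\frac\lambda2\|h\|_H^2\Big)+2\lambda\big(\langle\Omega\bar u,d\rangle-\|\bar u\|_H^2\big).
\]
The first parenthesis is nonnegative, and the second one is at most $\kappa\|d\|^2/4$. Summing over $n$ gives
\[
\|u_m-b\|^2\le\|u_0-b\|^2+\frac{\lambda\kappa m}2\|d\|^2 .
\]
Hence $\|u_m\|\le\|u_0\|+(\lambda\|T\|+\sqrt{\lambda\kappa m/2})\|d\|$, and (ii) follows.

(iii) In view of (ii), it remains to bound $\widehat\Lambda_m$ from below. We have $\ker H\subset\ker T$, and the union over $\epsilon_0>0$ of the spectral subspaces of $H$ for $[\epsilon_0,+\infty[$ is dense in $(\ker H)^\perp$. We can thus choose $\epsilon_0$ and $z\ne0$ in the corresponding subspace so that $\kappa'=\|\Omega z\|^2/\|z\|_H^2$ is positive and as close to $\kappa$ as we wish. Rescale $z$ so that $\|\Omega z\|=2\|z\|_H^2$, and set $d=\Omega z/\|\Omega z\|$. Then
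\[
\|z\|_H^2=\kappa'/4,\qquad\langle z,\Omega d\rangle=\kappa'/2 .
\]
Fix an integer $N\ge4\|z\|^2/(\lambda\kappa')$, and let $m>N$. For $0\le n\le N$, set $u_n=nz/N$. Then, for $1\le n\le N$,
\[
f_n(\bu)=\frac nN\Big(\frac{\lambda\kappa'}2-\frac{n-1}N\,\frac{\lambda\kappa'}4-\frac{\|z\|^2}N\Big)\ge0 .
\]

Next, let $0<\epsilon<\epsilon_0$. Since $0$ is in the spectrum of $H$, the spectral subspace for $[0,\epsilon]$ contains a unit vector $v$, and we may suppose that $\langle v,\Omega d\rangle\ge0$. This vector is orthogonal to $z$ and $Hz$. Set $u_{N+j}=z+r_jv$, where $r_0=0$ and $r_j$ is the positive solution of
\[
r_j^2-(1-\lambda\epsilon)r_{j-1}r_j=\lambda\kappa'/4 .
\]
Then
\[
f_{N+j}(\bu)=\frac{\lambda\kappa'}4+r_jr_{j-1}\langle v,Wv\rangle+\lambda r_j\langle v,\Omega d\rangle-r_j^2\ge0 .
\]
So $\bu$ is feasible, and $\widehat\Lambda_m\ge r_{m-N}$. Letting $\epsilon\to0$ gives $\widehat\Lambda_m\ge\sqrt{\lambda\kappa'}\rho_{m-N}$. Therefore $\liminf_m\widehat\Lambda_m^2/m\ge\lambda\kappa'/2$, and we let $\kappa'\to\kappa$.
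\end{proof}

\begin{remark}
In (iii), $H$ is not a multiple of the identity, so Proposition~\ref{p:gen} applies for every $m$. A countable intersection of dense $G_\delta$ sets is again one. Hence, for a generic penalty, the least Lipschitz constant of the $m$-th forward-backward iterate with respect to $y$ is itself asymptotic to $\sqrt{\lambda\kappa m/2}$.
\end{remark}

\section{Numerical illustration}\label{s:num}

Let $T$ be the periodic $3\times3$ uniform blur on images whose sides are multiples of $3$. Then $\|T\|=1$ and $T$ is singular. We use the setting of Section~\ref{s:stat} with $D=0$ and $\lambda=1$. Proposition~\ref{p:stat}(i) gives $\widehat\Lambda_m=(1+\rho_{m-1}^2)^{1/2}$, and Remark~\ref{r:exp} applies at the zero frequency with $c=1$. Table~\ref{t:num} evaluates these two formulas. The optimal constant is strictly smaller from the second layer on. For $m=50$, it is below $5.05$, while the earlier bound exceeds $10^4$.

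\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
$m$&2&5&10&15\\
\midrule
Lower estimate \eqref{e:exp} of the bound $\widehat\theta_m/2^{m-1}$ of \cite{CDP}&1.21&2.12&5.44&13.95\\
Optimal constant $\widehat\Lambda_m$&1.12&1.60&2.22&2.72\\
\bottomrule
\end{tabular}
\caption{Lipschitz constants with respect to $y$, rounded to two decimals.}\label{t:num}
\end{table}

\section{Conclusion}\label{s:conc}

We have determined the best Lipschitz constants of the unfolded forward-backward network that hold for all convex penalties, and shown that a generic penalty attains them. A further improvement must therefore use specific properties of the penalty. A particular choice, such as the $\ell^1$ norm, may well have a smaller constant. One case of the setting of \cite{CDP} is not fully settled: for real spaces violating Assumption~\ref{a:mult}, our bounds are valid and never worse than the earlier ones, but they need not be optimal (Remark~\ref{r:real}). Inertial iterations also remain to be studied, since Lemma~\ref{l:merge} relies on each layer seeing only the previous iterate.

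\appendix
\section{Proof of Lemma~\ref{l:local}}\label{app}

(i) Proximity operators are nonexpansive, so we may fix $z$. Let $x=\prox_{\gamma f}z$ and $r>0$. By strong convexity, the values of $\gamma f+\|\cdot-z\|^2/2$ on the sphere of center $x$ and radius $r$ exceed its value at $x$ by at least $r^2/2$. Let $f'\in\G$ satisfy $\gamma|f'-f|\le r^2/8$ on the corresponding closed ball. Then $\gamma f'+\|\cdot-z\|^2/2$ is still larger on the sphere than at $x$. By convexity, its minimizer lies in the ball.

(ii) Set $l_j=f(x_j)+\langle s_j,\cdot-x_j\rangle\le f$. For $\delta>0$, define
\[
\varphi_j=l_j+\psi_j(\cdot-x_j)+\delta,\qquad\widetilde f=\max\{f,\varphi_1,\dots,\varphi_k\}\in\G .
\]
We have $0\le\widetilde f-f\le\delta+r\max_j\|\cdot-x_j\|$. We can thus fix $\delta$ so that $\widetilde f\in\mathcal N$ whenever $r\le\delta$.

Now $l_j(x_j)+\delta>f(x_j)$ and, by strict convexity, $l_j(x_j)>l_i(x_j)$ for $i\ne j$. By continuity, these inequalities persist with a fixed positive margin near $x_j$. On the ball of center $x_j$ and radius $r$, we have $|\psi_i(\cdot-x_i)|\le r(r+\|x_j-x_i\|)$ for every $i$. Hence, for $r$ small enough and independently of the $\psi_i$, $\widetilde f=\varphi_j$ on this ball. Two convex functions that agree on an open set have the same subdifferentials there, which proves the claim.\qed

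\end{document}
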